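# Differentially Private Reinforcement Learning with Privacy Cost Linear in the Number of States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Services that learn from their users' trajectories must explore without exposing any one user. We study this problem for episodic tabular Markov decision processes under joint differential privacy (JDP). With $S$ states, $A$ actions, horizon $H$ and $T$ steps, the best known regret under $\epsilon$-JDP is $\widetilde O(\sqrt{SAH^2T}+S^2AH^3/\epsilon)$, due to Qiao and Wang. We give a polynomial-time $\epsilon$-JDP algorithm with regret $\widetilde O(\sqrt{SAH^2T}+SAH^3/\epsilon)$. Under $(\epsilon,\delta)$-JDP we obtain $\widetilde O(\sqrt{SAH^2T}+SAH^2\sqrt{\log(1/\delta)}/\epsilon+SAH^{5/2})$. We also prove lower bounds of $\Omega(SH^2/\epsilon)$ for all JDP agents and $\Omega(SAH^2/\epsilon)$ for agents whose whole policy sequence is private, as ours is. For the latter class, the privacy term of the second upper bound is optimal up to logarithms. The algorithm never releases a transition model. It releases a decreasing sequence of Bellman backups, and the analysis uses privacy itself to control the reuse of data.

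## 1 Introduction

In personalized applications of reinforcement learning (RL), such as treatment planning or recommendation, each episode is the record of one person. The agent's later decisions depend on that record and may reveal it.

Differential privacy (DP) (Dwork et al., 2006) limits such leakage. A useful action must depend on the state of the person who receives it (Shariff and Sheffet, 2018), so the usual requirement in RL is *joint* differential privacy (Kearns et al., 2014). It protects each user against the coalition of all the others.

Vietri et al. (2020) gave the first JDP algorithm for tabular RL. Chowdhury and Zhou (2022) improved the non-private part of its regret, and Qiao and Wang (2023) made that part minimax optimal. The privacy term is $S^2AH^3/\epsilon$ in all three works. Each of them adds noise to all $S^2AH$ transition counts, although a $Q$-function has only $SAH$ entries. We ask whether the cost of privacy can scale with the size of the $Q$-function while the leading term stays optimal.

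| Algorithm | Non-private part | Additional regret, $\epsilon$-JDP | Additional regret, $(\epsilon,\delta)$-JDP |
|---|---|---|---|
| PUCB (Vietri et al., 2020) | $\sqrt{S^2AH^3T}$ | $S^2AH^3/\epsilon$ | |
| Private-UCB-VI (Chowdhury and Zhou, 2022) | $\sqrt{SAH^3T}$ | $S^2AH^3/\epsilon$ | |
| DP-UCBVI (Qiao and Wang, 2023) | $\sqrt{SAH^2T}$ | $S^2AH^3/\epsilon$ | $S^2AH^{5/2}/\epsilon+S^2AH^3$ † |
| **DP-MVI (Algorithm 1)** | $\sqrt{SAH^2T}$ | $SAH^3/\epsilon$ | $SAH^2/\epsilon+SAH^{5/2}$ |
| Lower bound, JDP | $\sqrt{SAH^2T}$ | $SH^2/\epsilon$ | $SH^2/\epsilon$ |
| Lower bound, private policy sequence | $\sqrt{SAH^2T}$ | $SAH^2/\epsilon$ | $SAH^2/\epsilon$ |

*Table 1: Regret for $\epsilon\le1$, up to logarithms, including those of $1/\delta$. The first two rows are as reported by Qiao and Wang. The non-private lower bound is from Domingues et al. (2021), and the private ones are Theorem 4.2. †: obtained by using Gaussian counters in the analysis of Qiao and Wang, as they suggest.*

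**Our contributions.** We answer the question with one algorithm and two Privatizers.

- Under $\epsilon$-JDP, we remove a factor $S$ from the privacy term (Theorem 5.2). Privacy is then free once $\epsilon\ge\sqrt{SA}\,H^2/\sqrt T$, a threshold $S$ times smaller than before.
- Under $(\epsilon,\delta)$-JDP, we remove a further factor $H$ (Theorem 5.4).
- We show that the resulting privacy term is optimal in $S$, $H$ and $\epsilon$, and also in $A$ when the policy sequence is private (Theorem 4.2).

### 1.1 Related work

The closest work is Qiao and Wang (2023). Following them and Chowdhury and Zhou (2022), we separate the learner from a Privatizer. Vietri et al. (2020) also stated a lower bound linear in $SA$. Luu (2026) showed that it fails with uniform constants, because JDP hides each user's own action and this can improve the dependence on $A$. Luu determines the JDP rates for bandits, with and without contexts, and gives a PAC bound for RL whose privacy term is logarithmic in $A$ but of order $S^4H^5$. We therefore prove our lower bounds from scratch. Local privacy (Richard, 2026) and general function approximation (He and Zhou, 2026) are outside our scope.

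Without privacy, Zhang et al. (2024) removed the $S^2$ lower-order term of Azar et al. (2017) by a union bound over update schedules. Our argument is different, but we borrow decreasing $Q$-functions from Azar et al., a monotone variance bonus from Zhang et al. (2021), and doubling batches from Zhang et al. (2024). Estimating expected next values is the idea of value-targeted regression (Ayoub et al., 2020), which Zhou (2022) privatized for linear mixture models.

Our privacy tools are known. We use the Binary Mechanism (Dwork et al., 2010; Chan et al., 2011) on difference sequences, as Song et al. (2018) did for graph statistics. We also use individual privacy filters (Feldman and Zrnic, 2021) and coarse-to-fine mean estimation (see Biswas et al., 2020). That privacy implies generalization is due to Dwork et al. (2015) and Bassily et al. (2016). Lemma A.2 is a multiplicative version of this principle (compare Feldman and Steinke, 2017), proved by a posterior argument in the spirit of Jung et al. (2020) and Steinke et al. (2023).

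### 1.2 A remark on technical novelty

Value iteration needs only one number from each state–action pair: the average of reward plus next value. This number is requested again in every episode, so ordinary composition is too expensive. However, optimistic values can be made to decrease. The contribution of a stored sample then has bounded total variation over the whole run, and all requests can be answered at a polylogarithmic multiple of the cost of one. This removes $S^2$ from the noise.

A second $S^2$ arises in the usual analysis because the value function depends on the samples used to back it up. Our value functions are private, so they cannot overfit those samples. The remaining bias amounts to a small tilt of the transition kernel, which we remove by a change of measure.

Reaching $H^2$ takes two more ideas. Each user spends her privacy budget unevenly, mostly on the poorly explored steps of her trajectory. The noise is also calibrated to the variance of the *square root* of recent value decrements. An entropy inequality shows that these variances have a polylogarithmic sum along a trajectory.

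## 2 Notations and Problem Setup

For a distribution $\mu$ and a function $f$, we write $\mu f$ for the mean, $\mathrm{Var}_\mu f$ for the variance, and $\mathrm{Dev}_\mu f=\mu|f-\mu f|$. For an integer $k\ge1$, let $k^-$ be $k$ with its lowest nonzero binary digit erased. Let $\mathcal D(k)=\{k,k^-,k^{--},\dots\}\setminus\{0\}$.

Fix a failure probability $\beta\in(0,1)$ and put $\iota=C_0\log(2SAT/\beta)$, where $C_0$ is a sufficiently large absolute constant. Constants in $O(\cdot)$ are absolute and do not depend on $C_0$, so we may assume that $\iota$ exceeds them. The notation $\widetilde O$ hides powers of $\iota$. An event is *negligible* if its probability is at most $(2SAT)^{O(1)}e^{-\iota}$. A union of $(2SAT)^{O(1)}$ such events is negligible and has probability at most $\beta/T$.

### 2.1 Markov decision processes and regret

We consider an episodic Markov decision process (MDP) with $S$ states, $A$ actions, horizon $H$, step-dependent transitions, rewards in $[0,1]$ and a fixed initial distribution. There are $K$ episodes, and $T=KH$. **We divide all rewards by $H$**, so that values lie in $[0,1]$. Regret is reported in the original units:
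$$\mathrm{Regret}(K)=H\sum_{k=1}^K\big[V_1^\star(s_1^k)-V_1^{\pi_k}(s_1^k)\big].$$

A *cell* is a triple $x=(h,s,a)$, and there are $d=SAH$ cells. Visiting $x$ produces an *outcome* $z=(r,s')$ with law $P_x$. We abbreviate $\mathrm{Var}_{P_x}$ and $\mathrm{Dev}_{P_x}$ to $\mathrm{Var}_x$ and $\mathrm{Dev}_x$. With $Y_h^\star(z)=r+V^\star_{h+1}(s')$, the Bellman equation is $Q^\star(x)=P_xY_h^\star$. We omit $h$ when the cell determines it.

### 2.2 Differential privacy under episodic RL

As in Vietri et al. (2020), user $u_k$ consists of an initial state and her responses to every sequence of actions. For regret, the users are drawn independently from the MDP. For privacy, they are arbitrary.

**Definition 2.1.** An output $\mathcal M$ is $(\epsilon,\delta)$-DP if
$$\Pr[\mathcal M(\mathcal U)\in E]\le e^\epsilon\Pr[\mathcal M(\mathcal U')\in E]+\delta$$
for all events $E$ and all user sequences $\mathcal U,\mathcal U'$ that differ in one user. An agent is $(\epsilon,\delta)$-JDP if, whenever the sequences differ only in user $k$, this inequality holds for the actions given to the users other than $k$. We omit $\delta$ when it is zero.

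**Definition 2.2.** An agent is $(\epsilon,\delta)$-*policy-private* if it plays deterministic policies and the sequence $(\pi_1,\dots,\pi_K)$ is $(\epsilon,\delta)$-DP.

Policy privacy implies JDP, since each user's actions are determined by her own data and her policy. This is the billboard argument of Hsu et al. (2014). All algorithms in Table 1 obtain JDP in this way.

## 3 Algorithm

DP-MVI (private monotone value iteration) keeps one *track* for each accuracy
$$\alpha\in\{2^{-j}:2\le j\le 2+\lceil\log_2K\rceil\}.$$
On track $\alpha$, cell $x$ has a public *level* $M^k_\alpha(x)\in\{1,2,4,\dots\}$ in episode $k$.

Outcomes are stored in *batches* $b=(\alpha,x,M)$, where $M\in\{2,4,\dots\}$. We write $M_b$ for the last coordinate. While the level is $M$, the batch $(\alpha,x,2M)$ is *open* and collects outcomes. If $M\ge2$, the closed batch $(\alpha,x,M)$ is *active* and is used for planning. When the open batch closes, the level doubles. Batches with $M_b>K$ never close.

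The target size of a batch on track $\alpha$ is
$$n_b=M_b\,n_\alpha,\qquad n_\alpha=\frac{\iota^2}{\alpha^2}+\frac{\kappa}{\alpha},$$
where $\kappa$ is set by the Privatizer. We write $N_b$ for the actual size of $b$ and $\widehat P_b$ for its empirical distribution. Neither is released.

> **Algorithm 1: DP-MVI**
>
> **Input:** $K$, $\beta$, and a Privatizer with parameter $\kappa$.
>
> **Initialize:** $Q^0(h,s,a)=(H-h+1)/H$, and all levels equal to $1$.
>
> **For** $k=1,\dots,K$:
>
> 1. Set $V^k_{H+1}=0$. For $h=H,\dots,1$:
>    - Let $Y^k_h(r,s')=r+V^k_{h+1}(s')$.
>    - For each cell $x$ at step $h$ and each active batch $b$ of $x$, send $Y_h^k$ to the Privatizer and receive a number $U^k_b$.
>    - Set $Q^k(x)=\max\{0,\min\{Q^{k-1}(x),\min_bU_b^k\}\}$, where an empty minimum is $+\infty$.
>    - Set $V^k_h(s)=\max_aQ^k(h,s,a)$, and let $\pi_k$ be greedy at step $h$.
> 2. Run $\pi_k$ with user $u_k$. Observe cells $x_1,\dots,x_H$ and outcomes $z_1,\dots,z_H$.
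> 3. For each track $\alpha$ and each $h$ with $\sum_{j<h}1/M^k_\alpha(x_j)<1$, enroll $z_h$ in the open batch of $(\alpha,x_h)$.
> 4. The Privatizer announces which open batches close.

On every run, $Y^k$ takes values in $[0,1]$ and is nonincreasing in $k$. Step 3 ensures that, for each user and each track,
$$\sum_{b\text{ joined by the user on this track}}\frac1{M_b}<1.\tag{1}$$

The *transcript* $\mathcal T$ is everything that the Privatizer releases. It determines the policies and the levels. To state the accuracy we need, define
$$\Psi^k(\mu)=\mathrm{Var}_\mu Y^k+\sum_{t\in\mathcal D(k)}\mathrm{Var}_\mu\sqrt{Y^t-Y^k},\qquad \epsilon_0=\frac1{\iota\sqrt H}.$$

**Assumption 3.1 (Private backups).** We have $\kappa\ge\iota^3\sqrt H$. When the Privatizer is run inside Algorithm 1, item (1) holds, and items (2) and (3) hold outside a negligible event.

1. The transcript is $(\epsilon_0,e^{-\iota})$-DP.
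2. Every batch has $N_b\le2n_b$, and every closed batch has $N_b\ge n_b/2$.
3. Whenever $b=(\alpha,x,M)$ is active in episode $k$,
$$2\alpha\Big(\mathrm{Var}_{\widehat P_b}Y^k+\frac1M\Big)\le U_b^k-\widehat P_bY^k\le\iota^2\alpha\Big(\Psi^k(\widehat P_b)+\frac1M\Big).$$

**Algorithmic design.** Item (3) makes $U_b^k$ an empirical backup plus a Bernstein-type bonus. Item (1) is a stability condition used in the regret analysis. A trajectory with $\sum_h1/M^k_\alpha(x_h)<1$ will have total bonus $\widetilde O(\alpha)$. Every other trajectory makes a fixed amount of progress toward filling the batches of track $\alpha$.

## 4 Main results

The first theorem applies to any Privatizer. It is sketched in Section 6 and proved in Appendix B.

**Theorem 4.1.** Under Assumption 3.1, with probability at least $1-\beta$, Algorithm 1 satisfies
$$\mathrm{Regret}(K)\le\widetilde O\big(\sqrt{SAH^2T}+SAH^2\kappa\big).$$

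The second theorem, proved in Appendix D, shows that $\kappa\approx1/\epsilon$ is the best possible value.

**Theorem 4.2.** Let $S\ge4$, $A,H\ge2$, $\epsilon\in(0,1]$ and $K\ge SAH/\epsilon$.

1. If $0\le\delta\le\epsilon$, every $(\epsilon,\delta)$-JDP agent has expected regret $\Omega(SH^2/\epsilon)$ on some MDP.
2. If $0\le\delta\le\epsilon^2/A$, every $(\epsilon,\delta)$-policy-private agent has expected regret $\Omega(SAH^2/\epsilon)$ on some MDP.

## 5 Choice of Privatizers

Both Privatizers are built from the following form of the Binary Mechanism. The remaining proofs for this section are in Appendix C.

A *tracker* for batch $b$ with accuracy $\tau$ is fed at most $K$ functions $f_1,f_2,\dots$, one at a time. Each assigns to user $i$ a number $f_t(i)$, computed from $u_i$ and the current transcript, which is zero unless $i$ has joined $b$. A function of outcomes is evaluated at the outcome that $i$ contributed. Put $f_0=0$. On receiving $f_t$, the tracker releases
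$$\frac1{n_b}\sum_i\big(f_t(i)-f_{t^-}(i)\big)+\frac{\tau}{\iota^2}\,\zeta,$$
where $\zeta$ is fresh standard Laplace or Gaussian noise. Its *estimate* is the sum of its releases with indices in $\mathcal D(t)$. Outside a negligible event every $|\zeta|$ is at most $\iota$, and the estimate is then within $\tau$ of $n_b^{-1}\sum_if_t(i)$.

The *load* of a user in a release is the absolute value of her summand divided by the noise scale. Her *charge* is the square of her load. Let $\mathrm{TV}(i)=\sum_t|f_t(i)-f_{t-1}(i)|$. The intervals $(t^-,t]$ of any one length are disjoint, and there are at most $\iota$ lengths. So, over one tracker,
$$\text{total load}\le\frac{\iota^3\,\mathrm{TV}(i)}{n_b\tau},\qquad\text{total charge}\le\frac{\iota^5\,\mathrm{TV}(i)^2}{(n_b\tau)^2}.\tag{2}$$

Each open batch with $M_b\le K$ has a *size tracker*. After every episode it is fed the current membership indicator, so $\mathrm{TV}\le1$. The batch closes when the estimate reaches $1$. A batch gains at most one member per episode. Hence, if the estimates are accurate and $n_b\tau\ge1$,
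$$N_b\le(1+2\tau)n_b\ \text{ for all }b,\qquad |N_b/n_b-1|\le2\tau\ \text{ for closed }b.\tag{3}$$

### 5.1 Laplace Privatizer for pure JDP

Set $\kappa=\iota^5H/\epsilon$. For $b=(\alpha,x,M)$, all trackers use Laplace noise and accuracy $\alpha/(30M)$.

1. Close $b$ by its size tracker.
2. While $b$ is active, feed $Y^k$ and $(Y^k)^2$ to two trackers. Let $m_1,m_2$ be their estimates, clipped to $[0,1]$.
3. Return $U_b^k=m_1+2\alpha(m_2-m_1^2)+3\alpha/M$.

**Lemma 5.1.** For $\epsilon\in(0,1]$, the Laplace Privatizer has an $\epsilon$-DP transcript and satisfies Assumption 3.1.

Together with Theorem 4.1, this gives our bound for pure privacy.

**Theorem 5.2 (Regret under pure JDP).** For $\epsilon\in(0,1]$, Algorithm 1 with the Laplace Privatizer is $\epsilon$-policy-private, hence $\epsilon$-JDP. With probability at least $1-\beta$,
$$\mathrm{Regret}(K)\le\widetilde O\big(\sqrt{SAH^2T}+SAH^3/\epsilon\big).$$

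### 5.2 Gaussian Privatizer for approximate JDP

The second Privatizer splits $Y^k$ into pieces of geometrically decreasing size. It centers each piece and adds noise adapted to its spread. All trackers use Gaussian noise. Set
$$B=\min\Big\{\frac{\epsilon^2}{32\log(1/\delta)},\ \frac1{\iota^4H}\Big\},\qquad\kappa=\frac{\iota^5}{\sqrt B}.$$
For $b=(\alpha,x,M)$, let $J=\log_2M$ and $\lambda_j=2^{-j}$. Steps (2)–(5) run in each episode $k$ in which $b$ is active.

**(1) Size.** Close $b$ by a size tracker with accuracy $\alpha/(100\sqrt M)$.

**(2) Anchors.** For $1\le j\le J$, keep an episode index $t_j$, initially the first active episode of $b$. In each later episode:

- If $t_j\notin\mathcal D(k)$, reset $t_j=k$.
- Otherwise, feed $\mathbf 1\{Y^{t_j}-Y^k>\lambda_j\}$ to a tracker with accuracy $1/10$. Reset $t_j=k$ if the estimate exceeds $1/3$.

A new tracker is used after every reset.

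**(3) Pieces.** Define
$$F_0^k=1-Y^k,\qquad F_j^k=\min\{Y^{t_j}-Y^k,\,4\lambda_j\}\ \ (1\le j\le J),\qquad F^k_{J+1}=0.$$
For $0\le j\le J$, put $G_j^k=F_j^k-F_{j+1}^k$. Then $\sum_jG_j^k=1-Y^k$ and $|G_j^k|\le4\lambda_j$.

A *$j$-segment* is a maximal run of episodes during which $t_j$ and $t_{j+1}$, where defined, do not change. In its first episode $k_0$, feed $G_j^{k_0}$ to a single-use tracker with accuracy $\sqrt{\lambda_j/M}$. Let $c_j$ be the estimate, clipped to $[-4\lambda_j,4\lambda_j]$. Within the segment, define the functions
$$\varrho_j^k=\sum_{k_0<l\le k}|G_j^l-G_j^{l-1}|,\qquad R_j^k=|G_j^{k_0}-c_j|+\varrho_j^k,\qquad\Gamma_j^k=\frac{(R_j^k)^2}{\lambda_j}.$$

**(4) Noise level.** Each $j$-segment has a *rung* for each $p\in\{1,\frac12,\dots,\frac1M\}$. A rung consists of two trackers with accuracy $\alpha p$. Start at $p=1$ and feed $G_j^k-c_j$ and $\Gamma_j^k$ to these two trackers. If $p>1/M$ and the estimate for $\Gamma_j^k$ is at most $p$, halve $p$ and repeat. Let $p_j$ be the final rung. Let $m_j$ be $c_j$ plus that rung's estimate for $G_j^k-c_j$.

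**(5) Answer.** Return $U_b^k=1-\sum_jm_j+800\,\alpha\sum_jp_j$.

**Filter.** Before each release, add up each user's unfiltered charges from all trackers, including this release. If the total exceeds $B$, replace her summand by zero.

**Lemma 5.3.** For $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$, the Gaussian Privatizer has an $(\epsilon,\delta)$-DP transcript and satisfies Assumption 3.1.

Since $\kappa=\widetilde O(\sqrt{\log(1/\delta)}/\epsilon+\sqrt H)$, Theorem 4.1 gives the following.

**Theorem 5.4 (Regret under approximate JDP).** For $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$, Algorithm 1 with the Gaussian Privatizer is $(\epsilon,\delta)$-policy-private, hence $(\epsilon,\delta)$-JDP. With probability at least $1-\beta$,
$$\mathrm{Regret}(K)\le\widetilde O\Big(\sqrt{SAH^2T}+\frac{SAH^2\sqrt{\log(1/\delta)}}{\epsilon}+SAH^{5/2}\Big).$$

### 5.3 More discussions

The last term in Theorem 5.4 is dominated if $\epsilon\le H^{-1/2}$ or $K\ge SAH^2$. The non-private lower bound $\Omega(\sqrt{SAH^2T})$ holds for $S\ge6$, $H\gtrsim\log S$ and $K\ge SAH$ (Domingues et al., 2021). Where these conditions and those of Theorem 4.2(2) hold, and $\delta$ is inverse polynomial in $T$, the minimax regret of policy-private agents is therefore
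$$\widetilde\Theta\big(\sqrt{SAH^2T}+SAH^2/\epsilon\big).$$

Both Privatizers run in polynomial time. They keep the active batches in memory, as the central model allows. We have not optimized the powers of $\iota$, which are larger than those of Qiao and Wang (2023), and we make no claim about practical performance.

## 6 Proof Sketch

**Generalization.** Privacy of the transcript implies, for each function $f$ that we need,
$$|(\widehat P_b-P_x)f|\le\theta\,\mathrm{Dev}_xf+\alpha/M,\qquad\theta=O(\epsilon_0).$$
This holds even though $f$ depends on the data, and it involves no factor $S$.

**Variance.** Each $V^k$, added to the reward collected so far, is then almost a supermartingale along any trajectory. So $V^t-V^k$ has small total drift. Applying $y\log y$ to it gives $\sum_h\Psi^k(P_{x_h})=\widetilde O(1)$.

**Error propagation.** The Bellman error of $Q^k$ is at most a bonus plus $\theta\,\mathrm{Dev}_x(Y^k-Y^\star)$. The second term is the effect of multiplying $P_x$ by a factor in $[1-2\theta,1+2\theta]$. Since $\theta\sqrt H\ll1$, this changes the likelihood of almost every trajectory by only a constant factor.

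**Counting.** At most $\widetilde O(dn_\alpha)$ episodes have $\sum_h1/M_\alpha^k(x_h)\ge1$, and all others have total bonus $\widetilde O(\alpha)$. Summing over tracks bounds the rescaled regret by $\widetilde O(\sqrt{dK}+d\kappa)$.

## 7 Conclusion

Releasing decreasing Bellman backups makes the cost of privacy in tabular RL linear in $S$. Under approximate privacy it also gives the optimal dependence on $H$. Three questions remain open: whether pure privacy requires the extra factor $H$, whether the term $SAH^{5/2}$ can be removed, and how much the dependence on $A$ can be improved for JDP agents that hide their policies.

## Appendix A. Properties of private estimations

We use Freedman's inequality in the following form (Beygelzimer et al., 2011, Theorem 1). For martingale differences $|\xi_i|\le1$ and fixed $\lambda\in(0,1]$, with probability at least $1-2e^{-\iota}$,
$$\Big|\sum_i\xi_i\Big|\le\lambda\sum_i\mathbb E[\xi_i^2\mid\text{past}]+\frac\iota\lambda.\tag{4}$$
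Taking $\lambda=1/2$ compares a sum of adapted $[0,1]$-valued variables with the sum of their conditional means. Each is at most twice the other plus $4\iota$.

The first two lemmas use only item (1) of Assumption 3.1.

**Lemma A.1.** Let $u'$ be a fresh user, independent of everything else. For any $[0,1]$-valued $g$, each of $\mathbb E\,g(u_i,\mathcal T,u_{<i})$ and $\mathbb E\,g(u',\mathcal T,u_{<i})$ is at most $e^{\epsilon_0}$ times the other plus $e^{-\iota}$.

*Proof.* Let $\mathcal T'$ be the transcript when $u'$ replaces $u_i$. Conditionally on $u'$ and all users, privacy compares the expectations of $g(u_i,\mathcal T,u_{<i})$ and $g(u_i,\mathcal T',u_{<i})$ in both directions. The triple $(u_i,\mathcal T',u_{<i})$ has the same law as $(u',\mathcal T,u_{<i})$. ∎

Let $\nu_b$ be the sum over episodes $i$ of the probability that a fresh user joins $b$ under the policy and levels of episode $i$.

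**Lemma A.2.** There is $\theta=O(\epsilon_0)$ with the following property. Fix a batch $b$ at cell $x$, and a rule that maps the transcript to a $[-1,1]$-valued function $f$ of outcomes. Outside a negligible event, $\nu_b\le2N_b+O(\iota/\epsilon_0)$ and, if $N_b\ge1$,
$$|(\widehat P_b-P_x)f|\le\theta P_x|f|+O\Big(\frac{\iota}{\epsilon_0N_b}\Big).$$

*Proof.* By splitting $f$ into positive and negative parts, we may assume $f\ge0$. If user $u$ would contribute $z$ to $b$ in episode $i$, let $\phi_i(u,\mathcal T)=f(z)$. Otherwise let $\phi_i(u,\mathcal T)=0$. Put
$$\mu_i=\mathbb E_{u'}\phi_i(u',\mathcal T),\qquad m_i=\mathbb E[\phi_i(u_i,\mathcal T)\mid\mathcal T,u_{<i}].$$
Enrollment of a step is decided before its outcome is drawn, so $\sum_i\mu_i=\nu_bP_xf$.

Lemma A.1 with $g=\phi_i\mathbf 1\{m_i>e^{\epsilon_0}\mu_i\}$ gives $\mathbb E(m_i-e^{\epsilon_0}\mu_i)_+\le e^{-\iota}$. Symmetrically, $\mathbb E(\mu_i-e^{\epsilon_0}m_i)_+\le e^{-\iota}$. By Markov's inequality, outside a negligible event,
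$$\Big|\sum_im_i-\sum_i\mu_i\Big|\le O(\epsilon_0)\sum_i\mu_i+1.$$
Now apply (4) with $\lambda=\epsilon_0$ to $\phi_i(u_i,\mathcal T)-m_i$, in the filtration $\sigma(\mathcal T,u_{\le i})$. The conditional variances are at most $m_i$, so
$$|N_b\widehat P_bf-\nu_bP_xf|\le O(\epsilon_0)\nu_bP_xf+O(\iota/\epsilon_0).$$
The same bound for $f\equiv1$ reads $|N_b-\nu_b|\le O(\epsilon_0)\nu_b+O(\iota/\epsilon_0)$, which gives the bound on $\nu_b$. Combining the two inequalities and dividing by $N_b$ finishes the proof. ∎

For $b=(\alpha,x,M)$ with $N_b\ge n_b/2$, the condition $\kappa\ge\iota^3\sqrt H$ gives
$$\frac{\iota}{\epsilon_0N_b}\le\frac{2\alpha}{\iota M}.\tag{5}$$

**Lemma A.3.** Under Assumption 3.1, the following hold outside a negligible event. For every closed batch $b=(\alpha,x,M)$, all $t\le k\le K$, and every $f\in\{Y^\star,\ Y^k,\ Y^k-Y^\star,\ \sqrt{Y^t-Y^k}\}$:

- (a) $|(\widehat P_b-P_x)f|\le\theta\,\mathrm{Dev}_xf+\alpha/M$.
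- (b) Each of $\mathrm{Var}_{\widehat P_b}f$ and $\mathrm{Var}_xf$ is at most twice the other plus $1/M$.
- (c) $|(\widehat P_b-P_x)Y^\star|\le\alpha(\mathrm{Var}_xY^\star+1/M)$.

*Proof.* Let $\bar f=f-P_xf$. Apply Lemma A.2 and (5) to $\bar f/2$ and $\bar f^2/4$. For some $\gamma=O(\alpha/(\iota M))$,
$$|\widehat P_b\bar f|\le\theta\,\mathrm{Dev}_xf+\gamma,\qquad|\widehat P_b\bar f^2-\mathrm{Var}_xf|\le\theta\,\mathrm{Var}_xf+\gamma.$$
The first inequality gives (a). Part (b) follows from $\mathrm{Var}_{\widehat P_b}f=\widehat P_b\bar f^2-(\widehat P_b\bar f)^2$ and $(\mathrm{Dev}_xf)^2\le\mathrm{Var}_xf$.

For (c), $N_b(\widehat P_b-P_x)Y^\star$ is a sum of martingale differences in the natural filtration of the episodes. Its total conditional variance is $\nu_b\mathrm{Var}_xY^\star\le3N_b\mathrm{Var}_xY^\star$. Apply (4) with $\lambda=\alpha/3$, and use $N_b\ge M\iota^2/(2\alpha^2)$. ∎

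## Appendix B. Proof of Theorem 4.1

We work on the event where Assumption 3.1(2)–(3) and Lemma A.3 hold. A *fresh trajectory* is an independent trajectory drawn with the transcript held fixed.

### B.1 Optimism and Bellman errors

Define the width
$$w^k(x)=\min\Big\{1,\ \min_{\alpha:\,M_\alpha^k(x)\ge2}\iota^4\alpha\Big(\Psi^k(P_x)+\mathrm{Var}_xY^\star+\frac1{M^k_\alpha(x)}\Big)\Big\}.$$

**Lemma B.1.** For all $k$ and $x$, we have $Q^k(x)\ge Q^\star(x)$ and
$$-\theta\,\mathrm{Dev}_xY^k\le Q^k(x)-P_xY^k\le w^k(x)+\theta\,\mathrm{Dev}_x(Y^k-Y^\star).$$

*Proof.* Every $U_b^k$ is nonnegative, so the clipping at zero has no effect.

For optimism, use induction on $k$ and backward induction on $h$. The map $f\mapsto\widehat P_bf+2\alpha\mathrm{Var}_{\widehat P_b}f$ is nondecreasing on $[0,1]$-valued functions. Indeed, its derivative in $f(z)$ is $\widehat P_b(z)[1+4\alpha(f(z)-\widehat P_bf)]$, and $\alpha\le1/4$. Since $Y^k\ge Y^\star$ by induction, Lemma A.3(b) and (c) give
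$$U_b^k\ge\widehat P_bY^\star+2\alpha\mathrm{Var}_{\widehat P_b}Y^\star+\frac{2\alpha}M\ge\widehat P_bY^\star+\alpha\mathrm{Var}_xY^\star+\frac\alpha M\ge Q^\star(x).$$
Also $Q^{k-1}(x)\ge Q^\star(x)$, so $Q^k(x)\ge Q^\star(x)$.

For the left inequality, $Q^k(x)$ equals either $Q^0(x)\ge P_xY^k$ or some $U_b^t$ with $t\le k$. In the second case, $Y^t\ge Y^k$ and Lemma A.3(a) give
$$U_b^t\ge\widehat P_bY^k+\alpha/M\ge P_xY^k-\theta\,\mathrm{Dev}_xY^k.$$

For the right inequality, note first that $Q^k(x)-P_xY^k\le1$. For any active batch $b$,
$$Q^k(x)-P_xY^k\le(U_b^k-\widehat P_bY^k)+(\widehat P_b-P_x)Y^\star+(\widehat P_b-P_x)(Y^k-Y^\star).$$
Bound the first term by Assumption 3.1(3), using $\Psi^k(\widehat P_b)\le2\Psi^k(P_x)+O(\iota/M)$ from Lemma A.3(b). Bound the other two terms by Lemma A.3(c) and (a). ∎

### B.2 Upper bounds of variance

**Lemma B.2.** Let $X_1,\dots,X_{H+1}\in[0,1]$ be an adapted process. Write $\mathbb E_h$ and $\mathbb V_h$ for conditional mean and variance at time $h$. Let
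$$\Delta^+=\sum_h(\mathbb E_hX_{h+1}-X_h)_+,\qquad\Delta^-=\sum_h(X_h-\mathbb E_hX_{h+1})_+.$$
With probability $1-O(e^{-\iota})$,
$$\Delta^-+\sum_h\mathbb V_hX_{h+1}=O(\iota+\Delta^+),\qquad\sum_h\mathbb V_h\sqrt{X_{h+1}}=O(\iota+\iota\Delta^+).$$

*Proof.* Let $\varphi$ be concave on $[0,1]$, with $|\varphi|=O(1)$ and $0\le\varphi'\le L$. Put $I_h=\varphi(\mathbb E_hX_{h+1})-\mathbb E_h\varphi(X_{h+1})\ge0$. We have $\varphi(\mathbb E_hX_{h+1})\le\varphi(X_h)+L(\mathbb E_hX_{h+1}-X_h)_+$, so telescoping gives
$$\sum_hI_h\le O(1)+L\Delta^++\sum_h\big[\varphi(X_{h+1})-\mathbb E_h\varphi(X_{h+1})\big].$$
If $\mathbb V_h\varphi(X_{h+1})=O(I_h)$, then (4) with a small constant $\lambda$ yields
$$\sum_hI_h=O(\iota+L\Delta^+).\tag{6}$$

First take $\varphi(y)=2y-y^2$. Then $L=2$, $I_h=\mathbb V_hX_{h+1}$ and $\mathbb V_h\varphi(X_{h+1})\le4I_h$, so (6) bounds the sum of the variances. The bound on $\Delta^-$ follows from (4) and the identity
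$$\Delta^-=\Delta^++X_1-X_{H+1}+\sum_h(X_{h+1}-\mathbb E_hX_{h+1}).$$

Next take $\varphi(y)=v(2-\log v)$ with $v=y+1/H$. Then $0\le\varphi'\le1+\log H\le\iota$. Let $W=X_{h+1}+1/H$. The inequality $a\log a-a+1\ge(\sqrt a-1)^2$, applied at $a=W/\mathbb E_hW$, gives
$$I_h=\mathbb E_h\Big[W\log\frac{W}{\mathbb E_hW}\Big]\ge\mathbb E_h\big(\sqrt W-\sqrt{\mathbb E_hW}\big)^2\ge\mathbb V_h\sqrt W.$$
As a function of $\sqrt v\in(0,\sqrt2]$, $\varphi$ is $O(1)$-Lipschitz. Hence $\mathbb V_h\varphi(X_{h+1})=O(I_h)$, and (6) applies. Finally, $0\le\sqrt W-\sqrt{X_{h+1}}\le H^{-1/2}$, so $\mathbb V_h\sqrt{X_{h+1}}\le2I_h+2/H$. ∎

**Lemma B.3.** Outside a negligible event, a fresh trajectory of $\pi_k$ satisfies
$$\sum_h\big[\Psi^k(P_{x_h})+\mathrm{Var}_{x_h}Y^\star\big]=O(\iota^3).$$

*Proof.* For $t\in\mathcal D(k)$, let $X_h^t=\sum_{j<h}r_j+V_h^t(s_h)\in[0,1]$ and $\Sigma=\sum_h\mathrm{Var}_{x_h}Y^t$. By Lemma B.1,
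$$\mathbb E_hX^t_{h+1}-X_h^t\le P_{x_h}Y^t-Q^t(x_h)\le\theta\,\mathrm{Dev}_{x_h}Y^t.$$
Thus $\Delta^+(X^t)\le\theta\sqrt{H\Sigma}\le\sqrt\Sigma$, and Lemma B.2 gives $\Delta^-(X^t)+\Sigma=O(\iota+\sqrt\Sigma)$. So $\Sigma$, $\Delta^+(X^t)$ and $\Delta^-(X^t)$ are all $O(\iota)$. With $V^\star$ in place of $V^t$ we have $\Delta^+=0$, so $\sum_h\mathrm{Var}_{x_h}Y^\star=O(\iota)$.

The process $X_h^t-X_h^k=V_h^t(s_h)-V_h^k(s_h)$ lies in $[0,1]$. Its total upward drift is at most $\Delta^+(X^t)+\Delta^-(X^k)=O(\iota)$. The second part of Lemma B.2 gives $\sum_h\mathrm{Var}_{x_h}\sqrt{Y^t-Y^k}=O(\iota^2)$. Sum over the at most $\iota$ values of $t$. ∎

### B.3 Error decomposition

**Lemma B.4.** For a fresh trajectory of $\pi_k$, let $Z_w=\min\{1,\sum_hw^k(x_h)\}$. Then
$$\mathbb E\big[V_1^\star(s_1)-V_1^{\pi_k}(s_1)\big]=O\big(\mathbb EZ_w+e^{-\iota}\big).$$

*Proof.* For $x=(h,s,a)$, let $g(x)=V_h^\star(s)-Q^\star(x)\ge0$, and put $Z_g=\min\{1,\sum_hg(x_h)\}$. Given $s_h$, the expectation of $\sum_{j\ge h}g(x_j)$ is $V_h^\star(s_h)-V_h^{\pi_k}(s_h)\le1$. Stopping at the first $h$ with $\sum_{j\le h}g(x_j)\ge1$ shows that
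$$\mathbb E\big[V_1^\star(s_1)-V_1^{\pi_k}(s_1)\big]\le2\,\mathbb EZ_g.\tag{7}$$

Let $D_h=V_h^k-V_h^\star\in[0,1]$, so that $(Y_h^k-Y_h^\star)(z)=D_{h+1}(s')$. Define
$$\sigma_x(z)=\mathrm{sign}\big(D_{h+1}(s')-P_xD_{h+1}\big),\qquad\xi_x=\theta(\sigma_x-P_x\sigma_x).$$
Then $P_x'=(1+\xi_x)P_x$ is a probability distribution, and $P_x'D_{h+1}=P_xD_{h+1}+\theta\,\mathrm{Dev}_xD_{h+1}$. For a greedy cell $x=(h,s,a)$, Lemma B.1 gives
$$D_h(s)+g(x)=Q^k(x)-Q^\star(x)\le w^k(x)+P_x'D_{h+1}.$$

Let $\mathbb E'$ refer to running $\pi_k$ with the kernels $P'$. Let $\tau$ be the first $h$ with $\sum_{j\le h}w^k(x_j)\ge1$, or $H+1$ if there is none. Sum the last inequality over $h<\tau$, and use $D_1\ge0$ and $D_\tau\le\mathbf 1\{\tau\le H\}$. This gives
$$\mathbb E'\sum_{h<\tau}g(x_h)\le\mathbb E'\Big[\sum_{h<\tau}w^k(x_h)+\mathbf 1\{\tau\le H\}\Big]\le2\,\mathbb E'Z_w.$$
Since $Z_g\le\sum_{h<\tau}g(x_h)+\mathbf 1\{\tau\le H\}$, we obtain $\mathbb E'Z_g\le3\,\mathbb E'Z_w$.

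The log-likelihood ratio of the two trajectory laws is $\sum_h\log(1+\xi_{x_h}(z_h))$. Under either law, its terms are $O(\theta)$ and have conditional means $O(\theta^2)$. By Azuma's inequality, its absolute value is $O(H\theta^2+\theta\sqrt{H\iota})\le1$ with probability at least $1-2e^{-\iota}$ under either law. Hence
$$\mathbb EZ_g\le e\,\mathbb E'Z_g+2e^{-\iota},\qquad\mathbb E'Z_w\le e\,\mathbb EZ_w+2e^{-\iota}.$$
Combining these bounds with (7) proves the lemma. ∎

### B.4 Upper bound of regret

Call a trajectory in episode $k$ *$\alpha$-bad* if $\sum_h1/M_\alpha^k(x_h)\ge1$. A user with such a trajectory joins batches of track $\alpha$ with $\sum_b1/M_b\ge1/2$. A track has at most $d\iota$ batches. By Assumption 3.1(2), the number of $\alpha$-bad episodes is therefore at most
$$2\sum_{b\text{ on track }\alpha}\frac{N_b}{M_b}\le4d\iota n_\alpha.$$
Let $q_\alpha^k$ be the probability that a fresh trajectory of $\pi_k$ is $\alpha$-bad. By (4), outside a negligible event, $\sum_kq_\alpha^k=O(d\iota n_\alpha)$ for every track.

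For a fresh trajectory, let $\alpha_*$ be the smallest track on which it is not bad, or $1/2$ if there is none. On a track where it is not bad, all its cells have level at least $2$. So Lemma B.3 gives $Z_w=O(\iota^7\alpha_*)$ outside a negligible event. For any fixed track $\underline\alpha$,
$$\alpha_*\le\underline\alpha+\sum_{\alpha\ge\underline\alpha}2\alpha\,\mathbf 1\{\text{the trajectory is }\alpha\text{-bad}\}.$$
Lemma B.4 now yields
$$\sum_k\mathbb E_{s_1}\big[V_1^\star(s_1)-V_1^{\pi_k}(s_1)\big]\le O(\iota^7)\Big(1+K\underline\alpha+d\iota\sum_{\alpha\ge\underline\alpha}\alpha n_\alpha\Big)=\widetilde O\Big(K\underline\alpha+\frac d{\underline\alpha}+d\kappa\Big).$$

If $K>16d$, choose $\underline\alpha$ within a factor two of $\sqrt{d/K}$. If $K\le16d$, the left side is at most $K\le4\sqrt{dK}$. In both cases it is $\widetilde O(\sqrt{dK}+d\kappa)$. One more application of (4) passes to the realized initial states. Multiplying by $H$ proves Theorem 4.1. ∎

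## Appendix C. Missing proofs in Section 5

Given the transcript, a user's trajectory, memberships, summands and filter status depend only on her own data. The following composition lemma therefore applies. Its second part is a form of the individual accounting of Feldman and Zrnic (2021).

**Lemma C.1.** Suppose that one of the following bounds holds for every user, every value of her data and every transcript.

1. If the noise is Laplace and the total load is at most $L$, the transcript is $2L$-DP.
2. For either noise, if the total charge is at most $L$, the transcript is $(2L+\sqrt{8L\log(1/\delta')},\,\delta')$-DP for all $\delta'\in(0,1)$.

*Proof.* Fix two neighboring user sequences. Given the earlier releases, the two laws of release $t$ are shifts of each other by $\gamma_t$ noise scales. Here $\gamma_t$ is at most the sum of the two loads of the changed user. Let $\ell_t$ be the log-ratio of the two conditional densities. For Laplace noise, $|\ell_t|\le\gamma_t$, which proves part 1.

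For both noises and all $\lambda>0$,
$$\mathbb E[e^{\lambda\ell_t}\mid\text{past}]\le e^{\lambda(\lambda+1)\gamma_t^2/2}.$$
For Gaussian noise this is an equality. For Laplace noise it is the fact that $\gamma$-DP implies $\gamma^2/2$-concentrated DP (Bun and Steinke, 2016). Since $\sum_t\gamma_t^2\le4L$ on every path, $\mathbb Ee^{\lambda\sum_t\ell_t}\le e^{2L\lambda(\lambda+1)}$. Markov's inequality gives $\Pr[\sum_t\ell_t>2L+y]\le e^{-y^2/(8L)}$, which proves part 2. ∎

### C.1 The Laplace Privatizer

*Proof of Lemma 5.1.* A user joins at most $\iota H$ batches. The functions $Y^k$ and $(Y^k)^2$ are nonincreasing in $k$ and lie in $[0,1]$. So her three streams in each batch have $\mathrm{TV}\le2$, whatever the transcript. Also $n_b\tau\ge\kappa/30$. By (2), her total load is $O(\iota^4H/\kappa)=O(\epsilon/\iota)$, and her total charge is $O(\iota^6H/\kappa^2)=O(1/(\iota^4H))$. Lemma C.1 gives both $\epsilon$-DP and Assumption 3.1(1).

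Item (2) follows from (3). By (3) and the accuracy of the trackers, $m_1$ and $m_2$ are within $3\tau=\alpha/(10M)$ of $\widehat P_bY^k$ and $\widehat P_b(Y^k)^2$. Thus $m_1+2\alpha(m_2-m_1^2)$ is within $\alpha/M$ of $\widehat P_bY^k+2\alpha\mathrm{Var}_{\widehat P_b}Y^k$. This proves item (3). ∎

### C.2 The Gaussian Privatizer

The filter keeps each user's total charge at most $B$. By Lemma C.1, the transcript is both $(\epsilon,\delta)$-DP and $(\epsilon_0,e^{-\iota})$-DP. In particular, Lemmas A.1 and A.2 are available.

Call a release *clean* if $|\zeta|\le\iota$ and no user's unfiltered total exceeds $B$ at that release. An estimate built from clean releases has its stated accuracy. For a closed batch $b=(\alpha,x,M)$, write $\widehat P=\widehat P_b$ and $\eta=\alpha/(50\sqrt M)$.

Within a $j$-segment, $F_j^k$ and $F_{j+1}^k$ are nondecreasing in $k$. On every run we therefore have
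$$\varrho_j^k\le6\lambda_j,\qquad|G_j^k-c_j|\le R_j^k\le14\lambda_j,\qquad\Gamma_j^k\le14R_j^k\le196\lambda_j.\tag{8}$$
Moreover, $R_j^k$ and $\Gamma_j^k$ are nondecreasing within the segment.

**Lemma C.2.** As long as all releases so far are clean, the following hold for each closed batch.

- (a) $|N_b/n_b-1|\le\eta$.
- (b) After step (2), $t_j\in\mathcal D(k)$ and $\widehat P(Y^{t_j}-Y^k\le\lambda_j)\ge1/2$.
- (c) The number of resets of $t_j$ and the number of $j$-segments are $O(\iota/\lambda_j)$.
- (d) Whenever rung $p$ is reached, $\widehat P\Gamma_j^k\le196p$. The final rung satisfies $p_j\le1/M+2\widehat P\Gamma_j^k$.

*Proof.* Part (a) is (3). Part (b) is immediate when $t_j=k$. Otherwise, $\widehat P(Y^{t_j}-Y^k>\lambda_j)\le(\frac13+\frac1{10})/(1-\eta)\le\frac12$.

For (c), a reset caused by the tracker implies $\widehat P(Y^{t_j}-Y^k>\lambda_j)\ge1/5$. So $\widehat PY^k$ has fallen by at least $\lambda_j/5$ since the anchor was set. This happens at most $5/\lambda_j$ times. A reset of the other kind occurs at $k=t_j+2^v$, where $2^v$ is the largest power of two dividing $t_j$. It strictly increases $v$, so at most $\iota$ such resets occur in a row.

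For (d), the bound at $p=1$ follows from (8). A lower rung $p$ is reached only if the estimate at rung $2p$ was at most $2p$. That estimate has error at most $p/2$, so $\widehat P\Gamma_j^k\le3p$. If the descent stops at $p_j>1/M$, the estimate exceeded $p_j$, so $\widehat P\Gamma_j^k\ge p_j/2$. ∎

**Lemma C.3.** If all releases are clean, Assumption 3.1(3) holds.

*Proof.* By (8) and Lemma C.2(d), $\widehat P(G_j^k-c_j)^2\le196\lambda_jp_j$. Since $p_j\ge1/M$,
$$|m_j-\widehat PG_j^k|\le\alpha p_j+\eta\,|\widehat P(G_j^k-c_j)|\le2\alpha p_j.$$
The triangle and Cauchy–Schwarz inequalities give
$$\mathrm{Var}_{\widehat P}Y^k\le\Big(\sum_j\sqrt{196\lambda_jp_j}\Big)^2\le392\sum_jp_j.$$
It follows that
$$2\alpha\Big(\mathrm{Var}_{\widehat P}Y^k+\frac1M\Big)\le798\,\alpha\sum_jp_j\le U_b^k-\widehat PY^k\le802\,\alpha\sum_jp_j.$$

Write $\Psi=\Psi^k(\widehat P)$. There are at most $\iota$ pieces, so by Lemma C.2(d) it remains to show that $\widehat P\Gamma_j^k=O(\Psi+1/M)$. For $j=J$ this follows from (8). Let $j<J$.

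For $1\le i\le J$, put $E_i=Y^{t_i}-Y^k$. By Lemma C.2(b), $\mathrm{Var}_{\widehat P}\sqrt{E_i}\le\Psi$. A variance is half the mean squared difference of two independent copies, so
$$\Psi\ge\lambda_i\,\widehat P(E_i\le\lambda_i)\,\widehat P(E_i>4\lambda_i)\ge\frac{\lambda_i}2\,\widehat P(E_i>4\lambda_i).\tag{9}$$
Also, $F_i^k$ is a $4\sqrt{\lambda_i}$-Lipschitz function of $\sqrt{E_i}$, so $\mathrm{Var}_{\widehat P}F_i^k\le16\lambda_i\Psi$. This last bound holds for $i=0$ as well. Hence $\mathrm{Var}_{\widehat P}G_j^k=O(\lambda_j\Psi)$.

Consider an outcome with $E_i\le4\lambda_i$ for each $i\in\{j,j+1\}\setminus\{0\}$. By monotonicity, no truncation has affected it so far in this segment. The current target therefore cancels in $F_j-F_{j+1}$ throughout the segment, and $\varrho_j^k=0$ at this outcome. By (8) and (9), $\widehat P(\varrho_j^k)^2=O(\lambda_j\Psi)$.

Since $|G_j^k-G_j^{k_0}|\le\varrho_j^k$, we get $\mathrm{Var}_{\widehat P}G_j^{k_0}=O(\lambda_j\Psi)$. The center satisfies
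$$|c_j-\widehat PG_j^{k_0}|\le\sqrt{\lambda_j/M}+4\lambda_j\eta\le2\sqrt{\lambda_j/M}.$$
Together these bounds give $\widehat P(R_j^k)^2=O(\lambda_j(\Psi+1/M))$. Dividing by $\lambda_j$ completes the proof. ∎

**Lemma C.4.** Outside a negligible event, all releases are clean.

*Proof.* Number the releases in order. There are polynomially many, so we may assume that every $|\zeta|$ is at most $\iota$. Let $\mathcal E_\ell$ be the event that the first $\ell-1$ releases are clean. All charges below are unfiltered.

*Charges within a batch.* Put $\omega=\iota^5/\kappa^2$. By (2) and $n_b\ge M\kappa/\alpha$, a tracker charges at most $\omega\alpha^2\mathrm{TV}^2/(M\tau)^2$. A size tracker thus charges a member $O(\omega/M)$. By (1), all size trackers together charge any user $O(\omega\iota)$, on every run.

Let $\chi_b^\ell(z)$ be the total charge from steps (2)–(4), among the first $\ell$ releases, to a member of $b$ with outcome $z$. This function is determined by the transcript, and it is zero if $b$ has not closed by then. On $\mathcal E_\ell$, Lemma C.2 applies to all decisions that determine these releases. The contributions are as follows.

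- There are $O(\iota M)$ anchor trackers in total, and each charges $O(\omega/M^2)$.
- The center of a $j$-segment charges $O(\omega\lambda_j/M)$.
- Suppose that rung $p$ of a $j$-segment was last reached in episode $l$. Passing to a subsequence does not increase total variation, so its two streams have $\mathrm{TV}$ at most $R_j^l$ and $\Gamma_j^l$. By (8), the rung charges $O(\omega\lambda_j\Gamma_j^l(z)/(Mp)^2)$. The sum over rungs is $O(\omega\lambda_j^2)$ for every $z$. By Lemma C.2(d), its $\widehat P_b$-mean is $O(\omega\lambda_j/M)$.

Sum over the $O(\iota/\lambda_j)$ segments and over $j$. On $\mathcal E_\ell$ we obtain, for an absolute constant $C_1$,
$$\sup_z\chi_b^\ell(z)\le C_1\omega\iota^2,\qquad\widehat P_b\chi_b^\ell\le C_1\omega\iota^2/M_b.$$

*From the batch to the population.* Apply Lemma A.2 and (5) to $\min\{1,\chi_b^\ell/(C_1\omega\iota^2)\}$. For a suitable absolute constant $C_2$, this shows that $\mathcal E_\ell\setminus\mathcal H_\ell$ is negligible, where
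$$\mathcal H_\ell=\Big\{\sup_z\chi_b^\ell(z)\le C_2\omega\iota^2\ \text{ and }\ P_x\chi_b^\ell\le\frac{C_2\omega\iota^2}{M}\ \text{ for all }b=(\alpha,x,M)\Big\}.$$
The event $\mathcal H_\ell$ depends only on the transcript.

*Charges along a trajectory.* Fix a transcript in $\mathcal H_\ell$, and evaluate the charges of a fresh user placed in episode $i$. Summed over tracks, each of her steps contributes at most $C_2\omega\iota^3$ through the functions $\chi_b^\ell$. By (1), the conditional means of these contributions also sum to at most $C_2\omega\iota^3$. By (4), with probability at least $1-2e^{-\iota}$, her total charge through release $\ell$ is
$$O(\omega\iota^4)=O(B/\iota)\le B.$$
Lemma A.1 transfers this bound to the actual user:
$$\Pr\big[\mathcal H_\ell\text{ holds and the charge of }u_i\text{ through release }\ell\text{ exceeds }B\big]=O(e^{-\iota}).$$
If $\ell$ is the first release that is not clean, then $\mathcal E_\ell$ holds and some user's charge through release $\ell$ exceeds $B$. A union bound over $i$ and $\ell$ finishes the proof. ∎

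*Proof of Lemma 5.3.* Privacy and Assumption 3.1(1) were shown at the start of this subsection, and $\kappa\ge\iota^7\sqrt H$. By Lemma C.4, all releases are clean outside a negligible event. Item (2) then follows from (3), and item (3) from Lemma C.3. ∎

## Appendix D. Proof of Theorem 4.2

The waiting state below is borrowed from Domingues et al. (2021). Part 2 adapts the argument for bandits with visible arms (Azize and Basu, 2022; Luu, 2026). In this appendix, rewards are in their original units.

**The instances.** There are $S-3$ decision states, a waiting state, and absorbing good and bad states. The good state pays $1$ per step, and all other states pay $0$. A *context* is a pair $c=(h,s)$, where $h\le\lfloor H/2\rfloor$ and $s$ is a decision state. There are $m=(S-3)\lfloor H/2\rfloor=\Omega(SH)$ contexts.

A user has a context $(h,s)$ and a *label*, which is an action or $\perp$. She is in the waiting state before step $h$ and in state $s$ at step $h$. She then moves to the good state if her action equals her label, and to the bad state otherwise.

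Draw an action $y_c$ independently and uniformly for each context. Give each user an independent uniform context $c$ and the label $y_c$. For fixed $(y_c)$ this is an MDP with step-dependent transitions, and every wrong decision costs at least $H/2$.

If $t$ is an integer with $K\ge mt$, a given context occurs at least $t$ times with probability at least $1/2$, since a binomial median is at least the floor of the mean. Both choices of $t$ below satisfy $K\ge mt$. Fix a context $c$. Condition on a context sequence in which $c$ occurs at least $t$ times, and on the labels of all other contexts. We show that the first $t$ users with context $c$ receive $\Omega(t)$ wrong decisions in expectation. The expected regret, averaged over $(y_c)$, is then $\Omega(mtH)$.

**Part 1.** Take $t=\lceil1/(10\epsilon)\rceil$, and consider one of these $t$ users. Change the labels of her predecessors with context $c$ to $\perp$. Her decision is then independent of $y_c$, so it is correct with probability at most $1/2$. At most $1/(10\epsilon)$ other users were changed. Applying JDP once for each of them, her original decision is correct with probability at most $e^{1/10}(\frac12+\frac1{10})<\frac23$. The regret is $\Omega(SH^2/\epsilon)$.

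**Part 2.** For $A<8$ the claim follows from part 1. Otherwise take
$$r=\Big\lfloor\frac1{4\epsilon}\Big\rfloor,\qquad t=\Big\lfloor\frac{A(r+1)}4\Big\rfloor.$$
Then $2r\le t\le5A/(16\epsilon)$ and $t=\Omega(A/\epsilon)$. For an action $a$, let $E_a$ be the event that at most $r$ of the $t$ users receive the decision $a$. This is an event about the policy sequence.

For $0\le j\le r$, let $\mathbb P_j$ be the experiment in which users with context $c$ carry label $a$ until $j$ of them have received $a$, and carry $\perp$ afterwards. The experiment $\mathbb P_0$ does not depend on $a$. At most $t/(r+1)\le A/4$ actions can be given more than $r$ times, so the average of $\mathbb P_0(E_a)$ over $a$ is at least $3/4$. Also, $\mathbb P_r(E_a)$ equals the probability of $E_a$ when $y_c=a$, because the two experiments agree until $a$ is chosen for the $(r+1)$-st time.

Let $O_l$ be the event that the $j$-th decision $a$ goes to the $l$-th of the $t$ users. Then $\mathbb P_j(E_a\cap O_l)$ is the probability of $E_a\cap O_l$ for the fixed user sequence in which the first $l$ users with context $c$ have label $a$ and the rest have $\perp$. The same holds for $\mathbb P_{j-1}(E_a\cap O_l)$ with only the first $l-1$ labeled $a$. These two sequences are neighbors. If no $O_l$ occurs, the experiments agree on the $t$ users. Summing the privacy inequality over $l$ gives
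$$\mathbb P_{j-1}(E_a)\le e^\epsilon\,\mathbb P_j(E_a)+t\delta.$$
The average of $\mathbb P_r(E_a)$ over $a$ is therefore at least
$$\tfrac34e^{-r\epsilon}-rt\delta\ge\tfrac34e^{-1/4}-\tfrac5{64}>\tfrac12.$$
When $y_c=a$ and $E_a$ holds, at least $t-r\ge t/2$ decisions are wrong. The regret is $\Omega(SAH^2/\epsilon)$. ∎
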